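\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\title{A short proof of a corrected maximum principle for singular mean-field regime-switching control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the maximum principle of Ganet Som\'e and Korveh for a scalar mean-field regime-switching equation with a singular control and a regular control whose domain need not be convex. The statement is false as printed. It needs a curvature term in the second-order adjoint equation, a nonlocal term when the jumps are controlled, and a strict inequality in the complementarity condition. We give a short proof of the corrected statement for predictable regular controls in the filtration of the noise. The hypotheses on the coefficients are the original ones, except that the second-order condition requires the function defining the mean field to have a bounded continuous second derivative. The proof rests on an exact formula for the change in reward and on spikes confined to events of small probability. It uses no variational equations, no additional adjoint equation and no stochastic flows. Under concavity assumptions the same formula gives the sufficient principle.
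\end{abstract}

\section{Introduction}

In a mean-field control problem the dynamics and the reward depend on the law of the state. Regime switching lets them depend on a finite Markov chain as well, and a singular control lets the controller move the state by lump amounts. Ganet Som\'e and Korveh \cite{GK} combine these three features, with a mean field of the form $\E[\varphi(X(t))]$. Their main result \cite[Theorem 3.1]{GK} is a necessary condition for optimality when the regular control ranges over an arbitrary set and enters the drift, the diffusion and the jumps.

Conditions of this kind go back to Peng \cite{Peng}, who expanded the state to second order under a spike variation and introduced a second adjoint process. Singular controls were treated in \cite{CH,BM}. A mean field produces additional quadratic terms in the expansion. Buckdahn, Djehiche and Li \cite{BDL} and Buckdahn, Li and Ma \cite{BLM} remove them by a refined estimate on expectations of the first variation. The proof in \cite{GK} takes this route, with three variational equations and with estimates adapted from Zhang, Sun and Xiong \cite{ZSX}. Spille and Stannat \cite{SS} avoid the refined estimate for diffusions. They keep both of Peng's variational equations and add a third adjoint equation on a product space.

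Controlled jumps raise a different difficulty. A spike of length $\theta$ moves the state by an amount of order one with probability of order $\theta$, and a Taylor expansion cannot describe this. Song, Tang and Wu \cite{STW} avoid the difficulty by using progressive controls which are not varied at jump times. For predictable controls, Ma, Meng and Tang \cite{MMT} recently showed that the quadratic jump term of Tang and Li \cite{TL} is incorrect in general, and that an exact Taylor remainder must replace it. They construct a random cost field through an inverse stochastic flow and apply the It\^o--Wentzell formula. Their model is multidimensional and has no mean field or singular control. In dimension one they assume seven bounded derivatives and invertible jump maps.

The statement of \cite[Theorem 3.1]{GK} is false as printed, so we prove a corrected version. There are three corrections, and Section \ref{sec:examples} shows that each is needed.
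\begin{enumerate}
\item The second-order adjoint equation must contain terms in $\varphi''$, as it does in \cite{BLM,SS}. For this part of the theorem we therefore assume that $\varphi''$ exists and is bounded and continuous.
\item The maximum condition must contain a nonlocal term $\Theta$, for the reason found in \cite{MMT}. This term vanishes if the jump coefficient is uncontrolled or if the problem is linear-quadratic in the state.
\item The singular control is inactive where $\kappa+Gp<0$. The printed condition has $\kappa+Gp\le0$.
\end{enumerate}
If $\varphi$ is affine and $\Theta$ vanishes, our adjoint equations and maximum condition are those of \cite{GK}. Three conventions on the model, which \cite{GK} leaves implicit, are fixed in Section \ref{sec:model}.

The proof has three ingredients. First, we apply It\^o's formula to $p\Delta+\frac12P\Delta^2$, where $p,P$ are the adjoint processes and $\Delta$ is the actual difference of the states. This expresses the change in reward exactly as the integral of an explicit function, and makes variational equations unnecessary. Exact increment formulas were used by Mou and Yong \cite{MY} and in \cite{MMT}, and the reading of $(p,P)$ as a gradient and a Hessian is classical \cite[Chapter 5]{YZ}. Second, we confine the spike to an event of probability $a$. The troublesome mean-field terms are then $O(a^{3/2})$ by the Cauchy--Schwarz inequality, so they disappear when we sum over a fine partition of the sample space. This replaces both the refined estimate and the third adjoint equation. It is related to the biased coin with which H\"ofer and Soner \cite{HS} show that mean-field optimisers are Nash equilibria; here the Brownian motion supplies the coin. Third, we keep the spike inside one holding interval of the chain. At most one jump is then altered, and its effect is carried by a single trajectory, which takes the place of the random field of \cite{MMT}.

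Section \ref{sec:model} describes the model. Section \ref{sec:main} states and proves the necessary and the sufficient principles. Section \ref{sec:examples} contains the counterexamples and Section \ref{sec:conclusion} concludes. The auxiliary lemmas are proved in Appendix \ref{sec:appendix}.

\section{The regime-switching model and the control problem}\label{sec:model}

Fix $T>0$. Let $B$ be a real Brownian motion and let $\alpha$ be an independent Markov chain on $\{e_1,\dots,e_D\}$, with generator $(\zeta_{ij})$ and a given initial state $\alpha(0-)=\alpha(0)$. Let $(\mathcal F_t)$ be the usual augmentation of the filtration they generate. Write $\tau_1,\tau_2,\dots$ for the successive jump times of $\alpha$, with $\tau_0=0$ and $\tau_\ell=\infty$ if there are fewer than $\ell$ jumps in $[0,T]$. Let $\Phi_j$ count the jumps into $e_j$, and put
\[
\lambda_j(t)=\sum_{i\ne j}\zeta_{ij}\one_{\{\alpha(t-)=e_i\}},\qquad
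\tilde\Phi_j(t)=\Phi_j(t)-\int_0^t\lambda_j(t')\,\dd t'.
\]
We write $g\,\dd\tilde\Phi=\sum_jg^j\,\dd\tilde\Phi_j$. A component $g^j$ plays no role where $\lambda_j=0$, and we set it to zero there. Let $S^2$ be the space of adapted c\`adl\`ag processes with square-integrable supremum, and $L^2_{\mathcal P}$ the space of predictable processes in $L^2(\dd t\otimes\PP)$.

The state satisfies
\begin{equation}\label{eq:state}
\dd X(t)=b\,\dd t+\sigma\,\dd B(t)+\gamma\,\dd\tilde\Phi(t)+G(t,\alpha(t-))\,\dd\xi(t),\qquad X(0)=x_0\in\R,
\end{equation}
and the reward is
\[
J(u,\xi)=\E\Big[\int_0^Tf\,\dd t+\int_0^T\kappa(t)\,\dd\xi(t)+h\big(X(T),\E[\varphi(X(T))],\alpha(T)\big)\Big].
\]
Here $b,\sigma,\gamma,f$ are functions of $(t,x,y,u,e_i)$, evaluated at $(t,X(t-),\E[\varphi(X(t-))],u(t),\alpha(t-))$. The function $\gamma$ takes values in $\R^D$, and the others are real.

\begin{definition}
Let $A_1\subset\R$ be nonempty. A pair $(u,\xi)$ is \emph{admissible} if $u$ is predictable with values in $A_1$, the process $\xi$ is adapted, nondecreasing and c\`adl\`ag with $\xi(0)=0$, and
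\[
\E\Big[\sup_t|u(t)|^2+\xi(T)^2+\int_0^T|f(t,0,0,u(t),\alpha(t))|\,\dd t\Big]<\infty.
\]
The last term serves only to make $J$ finite. An admissible pair is \emph{optimal} if it maximises $J$.
\end{definition}

We have made three conventions explicit. The filtration is that of the noise, so that the adjoint equations can be solved. The regular control is predictable, which is how we read the symbol $u(t-)$ in the jump coefficient of \cite{GK}. Finally, $\xi$ may take any value in $[0,\infty)$; the inequality in \eqref{eq:singular} below can fail if its range is restricted, for instance to $\{0\}$.

\begin{assumption}\label{ass:main}
The following are the standing hypotheses of \cite{GK}.
\begin{itemize}
\item[(C1)] The functions $b,\sigma,\gamma,f,h,G,\kappa$ are continuous, and $b,\sigma,\gamma,f,h$ are $C^2$ in $(x,y)$.
\item[(C2)] The first and second $(x,y)$-derivatives of $b,\sigma,\gamma$ are bounded. Those of $f$, and the functions $b,\sigma,\gamma$ themselves, are bounded by $K(1+|x|+|y|+|u|)$. Those of $h$ are bounded by $K(1+|x|+|y|)$.
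\item[(C3)] The function $\varphi$ is $C^1$ and $\varphi'$ is bounded.
\end{itemize}
Wherever the second-order adjoint process appears, we also assume:
\begin{itemize}
\item[(C4)] The function $\varphi$ is $C^2$ and $\varphi''$ is bounded.
\end{itemize}
\end{assumption}

Besides It\^o's formula, we use three standard facts. Consider a process with a deterministic initial value and
\[
\dd U=\beta\,\dd t+c\,\dd B+g\,\dd\tilde\Phi+\dd V,
\]
where $\beta,c,g\in L^2_{\mathcal P}$ and $V$ is adapted and c\`adl\`ag, with $V(0)=0$ and square-integrable total variation.

\emph{Moments.} If $U(0)=0$ and $k\ge2$, the Burkholder--Davis--Gundy inequality and its version for compensated jumps (see \cite{MR}) give, since the $\lambda_j$ are bounded,
\begin{equation}\label{eq:BDG}
\E\sup_{[0,t]}|U|^k\le C_k\,\E\Big[\Big(\int_0^t(\beta^2+c^2)\,\dd t'\Big)^{k/2}+\int_0^t|g|^k\,\dd t'+\sup_{[0,t]}|V|^k\Big].
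\end{equation}
When we combine this with Gronwall's lemma, the usual preliminary stopping is understood.

\emph{Products.} If $U(0)=0$ and $\bar U$ is a second such process with $\bar V=0$, then
\begin{equation}\label{eq:product}
\E[U(T)\bar U(T)]=\E\int_0^T\Big(U\bar\beta+\bar U\beta+c\bar c+\sum_j\lambda_jg^j\bar g^j\Big)\dd t+\E\int_0^T\bar U(t)\,\dd V(t).
\end{equation}
This is integration by parts. The last integral combines $\int\bar U(t-)\,\dd V$ with $[\bar U,V]$, and the local martingales that occur are martingales because $U,\bar U\in S^2$.

\emph{Representation.} Every square-integrable $(\mathcal F_t)$-martingale is a constant plus $\int c\,\dd B+\int g\,\dd\tilde\Phi$ with $c,g\in L^2_{\mathcal P}$; see \cite[Section III.4]{JS}.

\begin{lemma}\label{lem:wellposed}
Under \textup{(C1)--(C3)}, equation \eqref{eq:state} has a unique solution in $S^2$ for each admissible pair. Moreover, a backward equation
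\[
\dd U=-\mathcal A(t,U,c,g)\,\dd t+c\,\dd B+g\,\dd\tilde\Phi
\]
with a given terminal value in $L^2(\mathcal F_T)$ has a unique solution in $S^2\times L^2_{\mathcal P}\times L^2_{\mathcal P}$, provided that $\mathcal A$ maps triples in $L^2_{\mathcal P}$ into $L^2_{\mathcal P}$ and $\mathcal A(t,\cdot)$ is Lipschitz for the norm of $L^2(\PP)$, uniformly in $t$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:BDG} by Picard iteration. For the second, insert a given triple in $\mathcal A$ and solve by martingale representation. For the difference of two such solutions, It\^o's formula for $e^{\rho t}|\delta U|^2$ gives
\[
\E\int_0^Te^{\rho t}\Big(\frac\rho2|\delta U|^2+|\delta c|^2+\sum_j\lambda_j|\delta g^j|^2\Big)\dd t\le\frac2\rho\,\E\int_0^Te^{\rho t}|\delta\mathcal A|^2\,\dd t.
\]
The solution map is thus a contraction for large $\rho$, and $U\in S^2$ by \eqref{eq:BDG}.
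\end{proof}

\section{Main results and proofs}\label{sec:main}

Fix an admissible pair $(u^*,\xi^*)$ with state $X^*$, and let $m(t)=\E[\varphi(X^*(t))]$. The Hamiltonian is
\[
H=f+bp+\sigma q+\sum_{j=1}^D\lambda_j\gamma^js_j.
\]
Derivatives written without arguments are evaluated along $(X^*,m,u^*,\alpha,p,q,s)$. The first-order adjoint equation is
\begin{equation}\label{eq:p}
\dd p=-\big(H_x+\E[H_y]\varphi'\big)\dd t+q\,\dd B+s\,\dd\tilde\Phi,\qquad p(T)=h_x+\E[h_y]\varphi',
\end{equation}
and the second-order adjoint equation is
\begin{equation}\label{eq:P}
\dd P=-F\,\dd t+Q\,\dd B+S\,\dd\tilde\Phi,\qquad P(T)=h_{xx}+\E[h_y]\varphi'',
\end{equation}
where
\[
F=(2b_x+\sigma_x^2)P+2\sigma_xQ+\sum_j\lambda_j\big\{(\gamma^j_x)^2(P+S_j)+2\gamma^j_xS_j\big\}+H_{xx}+\E[H_y]\varphi''.
\]
We also put $\pi(t)=\kappa(t)+G(t,\alpha(t-))p(t)$.

For $g=b,\sigma,\gamma,f,H$, denote the effect of shifting the state by $z$, shifting the mean field by $w$ and using the control value $v$ by
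\[
\hat g(t,z,w,v)=g(t,X^*+z,m+w,v,\alpha)-g(t,X^*,m,u^*,\alpha),\qquad \delta g(t,v)=\hat g(t,0,0,v).
\]
Define $\hat h(z,w)$ in the same way, and let $\hat\varphi=\varphi(X^*+z)-\varphi(X^*)$. The proofs are organised around two random functions $\Psi_1$ and $\Psi$ of $(t,z,w,v)$. For $t<T$ they are
\begin{align}
\Psi_1&=\hat H-H_xz-H_yw+\E[H_y](\hat\varphi-\varphi'z),\notag\\
\Psi&=\Psi_1+P\big(z\hat b+\tfrac12\hat\sigma^2\big)+Qz\hat\sigma+\sum_j\lambda_j\big\{S_jz\hat\gamma^j+\tfrac12(P+S_j)(\hat\gamma^j)^2\big\}-\tfrac12Fz^2.\label{eq:Psi}
\end{align}
In these formulas and in $\hat g$, we read $X^*,m,\alpha,p,P$ at $t-$. This makes the expressions predictable and changes no $\dd t$-integral. For $t=T$ we use the terminal values and set
\[
\Psi_1=\hat h-h_xz-h_yw+\E[h_y](\hat\varphi-\varphi'z),\qquad \Psi=\Psi_1-\tfrac12P(T)z^2.
\]
To treat running and terminal terms together, let $\mu=(\dd t+\delta_T)\otimes\PP$, where $\delta_T$ is the unit mass at $T$. We write $\|\cdot\|_k$ for the norm of $L^k(\mu)$. Finally, let
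\[
r(t,z)=\Psi(t,z,0,u^*(t)).
\]

It remains to define the nonlocal term. Fix $v\in A_1$. For $\ell\ge1$ let $Z^\ell$ solve the Lipschitz equation
\begin{equation}\label{eq:Z}
\dd Z=\hat b\,\dd t+\hat\sigma\,\dd B+\hat\gamma\,\dd\tilde\Phi+\one_{(\tau_{\ell-1},\tau_\ell]}(t)\,\delta\gamma(t,v)\,\dd\Phi,\qquad Z(0)=0,
\end{equation}
with $\hat b,\hat\sigma,\hat\gamma$ evaluated at $(t,Z(t-),0,u^*(t))$. Thus $Z^\ell$ vanishes before $\tau_\ell$. It is the displacement caused by using $v$ at the $\ell$-th jump only, with the mean field frozen. The predictable sets
\[
\Gamma_{\ell,N}=\big\{(t,\omega):\ \tau_{\ell-1}<t\le\tau_\ell,\ \ 1/N<t<T,\ \ |X^*(t-)|+|u^*(t)|\le N\big\},
\]
indexed by the integers $\ell\ge1$ and $N>1/T$, cover $(0,T)\times\Omega$ up to a null set. We define $\Theta(\cdot,v)$ as the predictable process satisfying
\begin{equation}\label{eq:Theta}
\int_\Gamma\Theta(t,v)\,\dd\mu=\int\one_\Gamma(\tau_\ell)\,r(t,Z^\ell(t))\,\dd\mu\qquad\text{for all predictable }\Gamma\subset\Gamma_{\ell,N}.
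\end{equation}
Here $\one_\Gamma(\tau_\ell)$ is the indicator of the event $\{\omega:(\tau_\ell(\omega),\omega)\in\Gamma\}$. Lemma \ref{lem:Theta} shows that $\Theta$ exists and is unique.

\subsection{Main results}

\begin{theorem}[Necessary maximum principle]\label{thm:nec}
Assume \textup{(C1)--(C3)} and let $(u^*,\xi^*)$ be optimal.
\begin{enumerate}
\item[(a)] Equation \eqref{eq:p} has a unique solution $(p,q,s)\in S^2\times L^2_{\mathcal P}\times L^2_{\mathcal P}$, and almost surely
\begin{equation}\label{eq:singular}
\pi(t)\le0\ \text{ for all }t\in[0,T],\qquad\int_0^T\one_{\{\pi(t)<0\}}\,\dd\xi^*(t)=0.
\end{equation}
\item[(b)] Assume also \textup{(C4)}. Then \eqref{eq:P} has a unique solution $(P,Q,S)$ in the same space, and for every $v\in A_1$ we have, $\dd t\otimes\PP$-almost everywhere,
\begin{equation}\label{eq:max}
\delta H(t,v)+\tfrac12P(t)\,\delta\sigma(t,v)^2+\tfrac12\sum_{j=1}^D\lambda_j(t)\big(P(t)+S_j(t)\big)\,\delta\gamma^j(t,v)^2+\Theta(t,v)\le0.
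\end{equation}
\item[(c)] In \textup{(b)}, $\Theta=0$ if $\gamma$ does not depend on $u$. Also $\Theta=0$ if $\varphi,b,\sigma,\gamma$ are affine in $x$ and $f,h$ are polynomials of degree at most two in $x$.
\end{enumerate}
\end{theorem}

\begin{remark}
The following interpretation of $\Theta$ is not used in the proofs. Let
\[
V_\ell=\int_0^T\big(\hat f+\E[H_y]\hat\varphi\big)\dd t+\hat h+\E[h_y]\hat\varphi,
\]
evaluated along $(Z^\ell,0,u^*)$. This is the gain produced by the altered jump, including its first-order effect through the mean field. The computation that proves Lemma \ref{lem:exact} shows that the right side of \eqref{eq:Theta} equals
\[
\E\Big[\one_\Gamma(\tau_\ell)\Big(V_\ell-p(\tau_\ell)Z^\ell(\tau_\ell)-\tfrac12P(\tau_\ell)Z^\ell(\tau_\ell)^2\Big)\Big].
\]
Adding $\Theta$ therefore replaces the quadratic jump term in \eqref{eq:max} by an exact remainder, as in \cite{MMT}.
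\end{remark}

For the converse we need concavity.

\begin{assumption}\label{ass:suff}\leavevmode
\begin{itemize}
\item[(D1)] The set $A_1$ is convex and $h$ is concave in $(x,y)$. Along $(\alpha,p,q,s)$, the Hamiltonian is concave in $(x,y,u)$, $\dd t\otimes\PP$-almost everywhere.
\item[(D2)] The functions $x\mapsto\E[h_y]\varphi(x)$ and, for almost every $t$, $x\mapsto\E[H_y(t)]\varphi(x)$ are concave.
\end{itemize}
\end{assumption}

Condition (D2) is automatic for affine $\varphi$, and is akin to the sign conditions of \cite{AD}. It is missing from \cite[Theorem 3.4]{GK} and cannot be dropped; see Example \ref{ex:suff}.

\begin{theorem}[Sufficient maximum principle]\label{thm:suff}
Assume \textup{(C1)--(C3)}. Let $(u^*,\xi^*)$ be an admissible pair for which \textup{(D1)}, \textup{(D2)} and \eqref{eq:singular} hold, and suppose that $\sup_{v\in A_1}\delta H(t,v)=0$ almost everywhere. Then $(u^*,\xi^*)$ is optimal.
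\end{theorem}

We need four lemmas, all proved in Appendix \ref{sec:appendix}. Statements about $\Psi_1$ use only (C1)--(C3). For an admissible pair $(u,\xi)$ with state $X$, write
\[
\Delta=X-X^*,\qquad w(t)=\E[\varphi(X(t))]-m(t).
\]

\begin{lemma}\label{lem:exact}
For every admissible pair,
\begin{equation}\label{eq:exact1}
J(u,\xi)-J(u^*,\xi^*)=\int\Psi_1(t,\Delta,w,u)\,\dd\mu+\E\int_0^T\pi\,\dd(\xi-\xi^*).
\end{equation}
If $\xi=\xi^*$ and $\delta b,\delta\sigma,\delta\gamma$ are bounded along $u$, then
\begin{equation}\label{eq:exact2}
J(u,\xi^*)-J(u^*,\xi^*)=\int\Psi(t,\Delta,w,u)\,\dd\mu.
\end{equation}
\end{lemma}

From now on $v,\ell,N$ are fixed. Constants $C$ may depend on them, on the data, on $(u^*,\xi^*)$ and on a moment exponent $k$. By (C2), the processes $\delta b(t,v)$, $\delta\sigma(t,v)$ and $\delta\gamma(t,v)$ are bounded on $\Gamma_{\ell,N}$.

\begin{lemma}\label{lem:taylor}
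Write $\varrho=|z|+|w|$, and let $\nabla$ be the gradient in $(z,w)$.
\begin{enumerate}
\item[(i)] For measurable processes $z,w$ we have $\int|\Psi_1(t,z,w,u^*)|\,\dd\mu=o(\|\varrho\|_2)$ as $\|\varrho\|_2\to0$.
\item[(ii)] There is $W\in L^2(\mu)$ such that, for all real $z,w$,
\[
|\nabla\Psi(t,z,w,u^*(t))|\le CW\varrho(1+\varrho),\qquad\text{and}\qquad|\nabla\Psi(t,z,w,v)|\le CW(1+\varrho)\ \text{ on }\Gamma_{\ell,N}.
\]
\item[(iii)] There are processes $\eta_\varepsilon$, $0<\varepsilon\le1$, with $\|\eta_\varepsilon\|_2\to0$ as $\varepsilon\to0$, such that for all real $z$,
\[
|r(t,z)|\le\eta_\varepsilon z^2+C\varepsilon^{-1}W|z|^3.
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:Theta}
For predictable $\Gamma\subset\Gamma_{\ell,N}$, the process $Z_\Gamma=\one_\Gamma(\tau_\ell)Z^\ell$ solves \eqref{eq:Z} with $\one_\Gamma$ in place of $\one_{(\tau_{\ell-1},\tau_\ell]}$, and $\E\sup_t|Z_\Gamma|^k\le C\mu(\Gamma)$ for $k\ge2$. Formula \eqref{eq:Theta} defines a predictable process $\Theta(\cdot,v)$, unique up to $\dd t\otimes\PP$-null sets and integrable on each $\Gamma_{\ell,N}$.
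\end{lemma}

We now define the spikes. Let $O\in\mathcal F_{1/N}$ have probability $a$, and let $\Gamma$ be a predictable subset of $\Gamma_{\ell,N}\cap([0,T]\times O)$. For $n\ge1$ and $1\le i\le n$ put
\[
\theta=T/n,\qquad I_i=((i-1)\theta,i\theta],\qquad\Gamma_i=\Gamma\cap(I_i\times\Omega),\qquad
u_i=\begin{cases}v&\text{on }\Gamma_i,\\u^*&\text{elsewhere.}\end{cases}
\]
Let $\Delta_i,w_i$ correspond to the admissible pair $(u_i,\xi^*)$, and set $Z_i=Z_{\Gamma_i}$ and $Y_i=\Delta_i-Z_i$. If $\gamma$ is uncontrolled, then $Z_i=0$ and $Y_i=\Delta_i$.

\begin{lemma}\label{lem:spike}
For $k\ge2$, with $C$ independent of $O,\Gamma,n,i$,
\[
\sup_t|w_i(t)|\le C\theta^{1/2}a,\qquad\E\sup_t|Y_i(t)|^k\le C\theta^{k/2}a.
\]
\end{lemma}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{thm:nec}]
The adjoint equations are linear, with bounded coefficients and square-integrable data. Lemma \ref{lem:wellposed} applies first to \eqref{eq:p} and then, under (C4), to \eqref{eq:P}.

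\smallskip
(a) We use a convex perturbation, as in \cite{CH,BM}. Let $\iota$ be an admissible singular control, and take $u=u^*$ and $\xi=\xi^*+\varepsilon(\iota-\xi^*)$. By \eqref{eq:BDG} and Gronwall's lemma, $\|\Delta\|_2+\|w\|_2=O(\varepsilon)$. Divide \eqref{eq:exact1} by $\varepsilon$ and use Lemma \ref{lem:taylor}(i) to obtain
\[
\E\int_0^T\pi\,\dd(\iota-\xi^*)\le0.
\]
For a stopping time $\tau>0$, the choice $\iota=\xi^*+\one_{\{\tau\le T,\,\pi(\tau)>0\}}\one_{[\tau,T]}$ gives $\pi(\tau)\le0$ almost surely on $\{\tau\le T\}$. Apply this to the positive rationals, to $T$ and to each $\tau_\ell$. At all other times $\pi$ is right-continuous, so almost surely $\pi\le0$ on $[0,T]$. The choice $\iota=0$ gives $\E\int\pi\,\dd\xi^*\ge0$, and the second half of \eqref{eq:singular} follows.

\smallskip
(b) The left side of \eqref{eq:max} is almost everywhere equal to the predictable process
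\[
\Lambda(t)=\Psi(t,0,0,v)+\Theta(t,v).
\]
We claim that, for $O$ and $\Gamma$ as above and with $C$ independent of both,
\begin{equation}\label{eq:claim}
\int_\Gamma\Lambda\,\dd\mu\le Ca^{3/2}.
\end{equation}
This implies \eqref{eq:max}. Indeed, let $\Gamma^+=\Gamma_{\ell,N}\cap\{\Lambda>0\}$. The quantiles of $B(1/N)$ split $\Omega$ into $M$ events $O\in\mathcal F_{1/N}$ of probability $1/M$. Each set $\Gamma^+\cap([0,T]\times O)$ is predictable, because $t>1/N$ on $\Gamma^+$. Summing \eqref{eq:claim} over these sets gives $\int_{\Gamma^+}\Lambda\,\dd\mu\le CM^{-1/2}$ for every $M$. Hence $\Gamma^+$ is null, for all $\ell$ and $N$.

To prove \eqref{eq:claim}, note that $Z_i=0$ almost everywhere on $\Gamma_i$ and that $r(t,0)=0$. Thus, almost everywhere,
\[
\Psi(t,Z_i,0,u_i)=\one_{\Gamma_i}\Psi(t,0,0,v)+\one_{\Gamma_i}(\tau_\ell)\,r(t,Z^\ell).
\]
By \eqref{eq:Theta}, the $\mu$-integral of this function is $\int_{\Gamma_i}\Lambda\,\dd\mu$. By \eqref{eq:exact2} and optimality, the $\mu$-integral of $\Psi(t,Z_i+Y_i,w_i,u_i)$ is nonpositive. Therefore
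\begin{equation}\label{eq:errors}
\int_\Gamma\Lambda\,\dd\mu\le\sum_{i=1}^n\int\mathcal E_i\,\dd\mu,\qquad
\mathcal E_i=\big|\Psi(t,Z_i+Y_i,w_i,u_i)-\Psi(t,Z_i,0,u_i)\big|.
\end{equation}
We split the sum at each point $(t,\omega)$.

\emph{Indices with $t\in I_i$ or $\tau_\ell\in I_i$.} There are at most two of these. Since $w_i$ is bounded, Lemma \ref{lem:taylor}(ii) gives
\[
\mathcal E_i\le CWR_i,\qquad R_i=(|Y_i|+|w_i|)(1+|Y_i|+|Z_i|)^2.
\]
Lemmas \ref{lem:Theta} and \ref{lem:spike} and the Cauchy--Schwarz inequality give $\|R_i\|_4^4\le C\theta^2$. Hence $\|\max_iR_i\|_4^4\le Cn\theta^2\le C\theta$. These indices contribute at most $C\|W\|_2\|\max_iR_i\|_2\le C\theta^{1/4}$ to \eqref{eq:errors}.

\emph{The other indices.} For these, $Z_i=0$ and $u_i(t)=u^*(t)$. Comparing $\Psi(t,Y_i,w_i,u^*)$ with $r(t,Y_i)$ and using Lemma \ref{lem:taylor}(ii) and (iii), we get
\[
\mathcal E_i\le\eta_\varepsilon Y_i^2+C\varepsilon^{-1}W|Y_i|^3+CW|w_i|(|Y_i|+|w_i|)(1+|Y_i|).
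\]
By Lemma \ref{lem:spike},
\[
\|Y_i^2\|_2\le C\theta,\qquad\|Y_i^3\|_2\le C\theta^{3/2},\qquad
\big\||w_i|(|Y_i|+|w_i|)(1+|Y_i|)\big\|_2\le C\theta^{1/2}a\,(\theta a)^{1/2}.
\]
Apply the Cauchy--Schwarz inequality and sum over the $n=T/\theta$ indices. Altogether,
\[
\int_\Gamma\Lambda\,\dd\mu\le C\big(\theta^{1/4}+\|\eta_\varepsilon\|_2+\varepsilon^{-1}\theta^{1/2}+a^{3/2}\big).
\]
Letting $n\to\infty$ and then $\varepsilon\to0$ proves \eqref{eq:claim}.

\smallskip
(c) In the first case $Z^\ell=0$. In the second, $r(t,\cdot)$ is a polynomial of degree at most two, so it vanishes by Lemma \ref{lem:taylor}(iii). In both cases the right side of \eqref{eq:Theta} is zero.
\end{proof}

\begin{remark}
If neither $\sigma$ nor $\gamma$ depends on $u$, then \eqref{eq:max} reads $\delta H\le0$, and this holds without (C4). Take $O=\Omega$. Only the drift is perturbed, so $\E\sup_t|\Delta_i|^2\le C\theta^2$. By (C2) and the Cauchy--Schwarz inequality, the function
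\[
\Psi_1(t,\Delta_i,w_i,u_i)-\Psi_1(t,\Delta_i,w_i,u^*)-\one_{\Gamma_i}\delta H(t,v),
\]
which is supported in $\Gamma_i$, has $L^1(\mu)$-norm $O(\theta^{3/2})$. Now \eqref{eq:exact1} and Lemma \ref{lem:taylor}(i) give $\int_{\Gamma_i}\delta H\,\dd\mu\le o(\theta)$ uniformly in $i$. Summing gives $\int_\Gamma\delta H\,\dd\mu\le0$ for every predictable $\Gamma\subset\Gamma_{\ell,N}$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:suff}]
This is the usual concavity argument \cite[Chapter 3]{YZ}, applied to \eqref{eq:exact1}. Fix $(t,\omega)$ outside a null set, and put $v_\varepsilon=u^*+\varepsilon(v-u^*)$ for $0<\varepsilon\le1$. Concavity and the maximum condition give
\[
\varepsilon\hat H(t,z,w,v)\le\hat H(t,\varepsilon z,\varepsilon w,v_\varepsilon)\le\hat H(t,\varepsilon z,\varepsilon w,v_\varepsilon)-\hat H(t,0,0,v_\varepsilon).
\]
The derivatives $H_x,H_y$ are continuous in $(x,y,u)$, since by (C2) they are locally uniform limits of continuous difference quotients. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives $\hat H\le H_xz+H_yw$. Likewise $\hat h\le h_xz+h_yw$. Together with (D2), these inequalities show that $\Psi_1\le0$. By \eqref{eq:singular}, $\int\pi\,\dd(\xi-\xi^*)=\int\pi\,\dd\xi\le0$. Both terms on the right of \eqref{eq:exact1} are therefore nonpositive.
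\end{proof}

\section{Examples: the corrections are necessary}\label{sec:examples}

Throughout this section $T=1$, $x_0=0$, $A_1=[0,1]$, $D=2$ and $\zeta_{12}=\zeta_{21}=1$. Unless stated otherwise, $\varphi(x)=x$, all other data are zero, and $(u^*,\xi^*)=(0,0)$. Conditions (C1)--(C4) hold in every example.

\begin{example}[The terms in $\varphi''$]
Let $\sigma=u$, $\varphi(x)=\cos x$ and $h=y-\cos x$. Then $J$ vanishes identically, so $(0,0)$ is optimal, and $X^*=p=q=0$, $s=0$. The second-order adjoint equation of \cite{GK} is \eqref{eq:P} without the terms in $\varphi''$. Its solution is $P=h_{xx}=1$, and the maximum condition at $v=1$ would read $\frac12\le0$. Equation \eqref{eq:P} gives $P=0$.
\end{example}

\begin{example}[The term $\Theta$]
This is an instance, for a Markov chain, of the phenomenon found in \cite{MMT}. Let
\[
\gamma^j(t,x,y,u,e_i)=u\one_{\{j\ne i\}},\qquad f=-u,\qquad h=\frac{1-\cos8x}{16}.
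\]
Then $\dd X=u\,(\dd\Phi_1+\dd\Phi_2-\dd t)$, so $\E|X(1)|\le2\,\E\int_0^1u\,\dd t$. Since $h(x)\le|x|/2$, we have $J\le0$, and $(0,0)$ is optimal. The adjoint processes are $(p,q,s)=(0,0,0)$ and $(P,Q,S)=(4,0,0)$. Without $\Theta$, as in \cite{GK}, inequality \eqref{eq:max} at $v=1$ would read $-1+2\le0$. In fact $\Theta(t,1)=h(1)-2$, and \eqref{eq:max} is the true inequality $h(1)-1\le0$.
\end{example}

\begin{example}[The strict inequality]
Let $G=1$ and $h=-(x-1)^2$. Then $\xi^*=\one_{[1/2,1]}$ is optimal and $\pi=0$. Hence $\int\one_{\{\pi\le0\}}\,\dd\xi^*=1$, whereas the condition printed in \cite{GK} says that this integral vanishes.
\end{example}

\begin{example}[Condition (D2)]\label{ex:suff}
Let $b=u$, $\varphi(x)=-\cos x$ and $h=y$. Along $(0,0)$ we have $(p,q,s)=(0,0,0)$ and $H=0$. All hypotheses of Theorem \ref{thm:suff} other than (D2) hold, but $J(0,0)=-1<-\cos1=J(1,0)$.
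\end{example}

\section{Conclusion}\label{sec:conclusion}

We have proved corrected forms of the necessary and sufficient principles of \cite{GK}, in the setting of Section \ref{sec:model} and with the control present in the drift, the diffusion and the jumps. The added hypotheses on the data are (C4) for the second-order condition and (D2) for sufficiency. The adjoint equations serve to cancel the low-order Taylor coefficients of one explicit function, so the state never has to be expanded. The mean field is handled by perturbing on small events, and the controlled jumps by altering one jump at a time.

\appendix
\section{Proofs of the auxiliary results}\label{sec:appendix}

\begin{proof}[Proof of Lemma \ref{lem:exact}]
With the increments evaluated along $(\Delta,w,u)$, we have
\[
\dd\Delta=\hat b\,\dd t+\hat\sigma\,\dd B+\hat\gamma\,\dd\tilde\Phi+G\,\dd(\xi-\xi^*).
\]
By \eqref{eq:product} and \eqref{eq:p},
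\[
\E[p(T)\Delta(T)]=\E\int_0^T\big\{\hat H-\hat f-(H_x+\E[H_y]\varphi')\Delta\big\}\dd t+\E\int_0^TGp\,\dd(\xi-\xi^*).
\]
Hence $J(u,\xi)-J(u^*,\xi^*)$ equals
\[
\E\int_0^T\big\{\hat H-(H_x+\E[H_y]\varphi')\Delta\big\}\dd t+\E\big[\hat h-p(T)\Delta(T)\big]+\E\int_0^T\pi\,\dd(\xi-\xi^*).
\]
Since $w=\E[\hat\varphi]$, the variables $\E[H_y]\hat\varphi-H_yw$ and $\E[h_y]\hat\varphi-h_yw$ have mean zero. Adding them to the running and terminal terms gives \eqref{eq:exact1}.

Under the additional hypotheses, $\hat b,\hat\sigma,\hat\gamma$ are bounded by $C(1+|\Delta(t-)|)$. So $\sup_t|\Delta|$ has all moments, by \eqref{eq:BDG} and Gronwall's lemma. It\^o's formula gives
\[
\dd\big(\tfrac12\Delta^2\big)=\Big(\Delta\hat b+\tfrac12\hat\sigma^2+\tfrac12\sum_j\lambda_j(\hat\gamma^j)^2\Big)\dd t+\Delta\hat\sigma\,\dd B+\sum_j\Big(\Delta(t-)\hat\gamma^j+\tfrac12(\hat\gamma^j)^2\Big)\dd\tilde\Phi_j.
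\]
Formula \eqref{eq:product} for $\frac12\Delta^2$ and $P$ now says precisely that $\int(\Psi-\Psi_1)(t,\Delta,w,u)\,\dd\mu=0$. This proves \eqref{eq:exact2}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:taylor}]
For $t<T$, with left limits as in \eqref{eq:Psi}, let
\[
W_1=1+|X^*|+|u^*|+|p|+|q|+|s|+|\E[H_y]|,\qquad W=W_1+|P|+|Q|+|S|,
\]
and let $W_1(T)=W(T)=1+|X^*(T)|$. Both processes belong to $L^2(\mu)$.

(i) The function $\Psi_1(t,\cdot,\cdot,u^*)$ and its gradient vanish at the origin, and $|\Psi_1|\le CW_1\varrho+C\varrho^2$ by (C2) and (C3). Put $\eta=\min(|\Psi_1|/\varrho,\,CW_1)$, with $\eta=0$ where $\varrho=0$. Then $|\Psi_1|\le\eta\varrho+C\varrho^2$. As $\|\varrho\|_2\to0$, the process $\eta$ tends to zero in measure, and hence in $L^2(\mu)$ by dominated convergence. The Cauchy--Schwarz inequality gives the claim.

(ii) By (C2)--(C4), the first and second derivatives of $\Psi_1$ in $(z,w)$ are bounded by $CW(1+\varrho)$, whether the control value is $u^*(t)$ or $v$. Each term of $\Psi-\Psi_1$ is a coefficient bounded by $CW$ times a product of two of the functions $z,\hat b,\hat\sigma,\hat\gamma^j$. These functions have bounded first and second derivatives. They are bounded by $C(1+\varrho)$ for the control value $u^*(t)$, and also for $v$ on $\Gamma_{\ell,N}$. In both cases, therefore,
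\[
|\nabla\Psi|+|\nabla^2\Psi|\le CW(1+\varrho).
\]
For the control value $u^*(t)$ the functions $z,\hat b,\hat\sigma,\hat\gamma^j$ vanish at the origin, and so do $\Psi$ and $\nabla\Psi$. Integrating the bound on $\nabla^2\Psi$ gives the first inequality.

(iii) Take $w=0$ and the control value $u^*(t)$, with $t<T$. As $z\to0$,
\[
\Psi_1=\tfrac12\big(H_{xx}+\E[H_y]\varphi''\big)z^2+o(z^2),\qquad\hat g=g_xz+o(z)\quad(g=b,\sigma,\gamma^j).
\]
Substitute these in \eqref{eq:Psi}. The terms in $z^2$ cancel by the definition of $F$. At $t=T$ they cancel by the definition of $P(T)$. Thus $r(t,z)=o(z^2)$. By (ii), also $|r(t,z)|\le CW(z^2+|z|^3)$. Consequently
\[
\eta_\varepsilon(t)=\sup_{0<|z|\le\varepsilon}\frac{|r(t,z)|}{z^2}
\]
is bounded by $CW$ and tends to zero pointwise, hence in $L^2(\mu)$. This covers $|z|\le\varepsilon$. For $|z|>\varepsilon$, use $z^2\le|z|^3/\varepsilon$.
\end{proof}

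\begin{proof}[Proof of Lemma \ref{lem:Theta}]
The variable $\one_\Gamma(\tau_\ell)$ is $\mathcal F_{\tau_\ell}$-measurable. The coefficients $\hat b,\hat\sigma,\hat\gamma$ in \eqref{eq:Z} vanish when $Z(t-)=0$, and in particular on $[0,\tau_\ell]$. We may therefore multiply \eqref{eq:Z} by $\one_\Gamma(\tau_\ell)$, which gives the equation for $Z_\Gamma$. Its forcing term is a single bounded jump, which occurs with probability at most
\[
\E[\one_\Gamma(\tau_\ell)]=\E\sum_j\int_0^T\one_\Gamma\,\dd\Phi_j=\E\int_0^T\one_\Gamma\sum_j\lambda_j\,\dd t\le C\mu(\Gamma).
\]
The moment bound follows from \eqref{eq:BDG} and Gronwall's lemma.

By this bound and Lemma \ref{lem:taylor}(iii), the function $\one_{\Gamma_{\ell,N}}(\tau_\ell)\,r(t,Z^\ell)$ is $\mu$-integrable. The right side of \eqref{eq:Theta} is thus a finite signed measure in $\Gamma$, and it vanishes when $\mu(\Gamma)=0$. The Radon--Nikodym theorem gives a unique predictable density on $\Gamma_{\ell,N}$. The sets $\Gamma_{\ell,N}$ increase with $N$ and are disjoint for different $\ell$, so these densities define one process.
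\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:spike}]
We omit the index $i$ on $Y,Z,w$. For $g=b,\sigma,\gamma$ let
\[
g^\circ(t)=\hat g\big(t,Z(t-)+Y(t-),w(t-),u_i(t)\big)-\hat g\big(t,Z(t-),0,u^*(t)\big).
\]
Subtracting the equations for $\Delta_i$ and $Z$ gives
\[
\dd Y=\Big(b^\circ-\one_{\Gamma_i}\sum_j\lambda_j\,\delta\gamma^j(t,v)\Big)\dd t+\sigma^\circ\,\dd B+\big(\gamma^\circ-\one_{\Gamma_i}\delta\gamma(t,v)\big)\dd\tilde\Phi.
\]
On $\Gamma_i$ we have $Z(t-)=0$, and off $\Gamma_i$ we have $u_i=u^*$. In either case the Lipschitz property gives
\[
|g^\circ-\one_{\Gamma_i}\delta g(t,v)|\le C\big(|Y(t-)|+|w(t-)|\big).
\]
So the $\dd\tilde\Phi$-coefficient of $Y$ is bounded by $C(|Y(t-)|+|w(t-)|)$, and the other two by the same quantity plus $C\one_{\Gamma_i}$. Note that $\int_0^T\one_{\Gamma_i}\,\dd t\le\theta\one_O$.

Since $Y=0$ on $[0,1/N]$ and $O\in\mathcal F_{1/N}$, we may also multiply the equation by $\one_{O^c}$, which removes the terms in $\one_{\Gamma_i}$. Applying \eqref{eq:BDG} and Gronwall's lemma to $Y$ and to $\one_{O^c}Y$ yields
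\begin{equation}\label{eq:Ybound}
\E\sup_{[0,t]}|Y|^k\le C\theta^{k/2}a+C\int_0^t|w|^k\,\dd t',\qquad
\E\big[\one_{O^c}Y(t)^2\big]\le C\int_0^tw^2\,\dd t'.
\end{equation}
Now $|w(t)|\le C\,\E|Y(t)+Z(t)|$. The process $Z$ vanishes off $O$, and $\E[Z(t)^2]\le C\theta a$ by Lemma \ref{lem:Theta}. The Cauchy--Schwarz inequality, applied separately on $O$ and on $O^c$, gives
\[
w(t)^2\le Ca\,\E\big[Y(t)^2+Z(t)^2\big]+C\,\E\big[\one_{O^c}Y(t)^2\big]\le C\theta a^2+C\int_0^tw^2\,\dd t'.
\]
Gronwall's lemma gives the bound on $w$. Inserting it in \eqref{eq:Ybound} gives the bound on $Y$.
\end{proof}

\end{document}
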